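# LIMITS TO THE EFFECTIVE SAMPLE SIZE FOR BLOCK LIKELIHOOD INFERENCE: GRIDS ADMIT UNIFORMLY EFFICIENT BLOCKS, RANDOM SITES DO NOT

Claude

*Autonomous unpublished manuscript*

*Abstract*: We ask whether a correlated dataset can be split into blocks so that block likelihood retains almost the full effective sample size, whatever the range of correlation. The question is answered for Gaussian random fields with a constant mean and Matérn correlation, for every smoothness and dimension. On a grid, column-wise blocking achieves this. For randomly located sites, no partition does, however large its blocks are, although blocks of bounded size succeed at any one given range. On a $d$-dimensional grid, every successful partition asymptotically loses at least a fraction $1/(2d)$ of the information on the range under weak correlation, and this fraction is sharp. The obstruction is an integrality theorem: if each neighbourhood is shared by a bounded number of blocks on average and the sites are dense, then efficiency forces the effective sample sizes of the blocks to add up to nearly an integer multiple of the full one.

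**1. Introduction**

The effective sample size (ESS) of a correlated dataset is the number of independent observations that would be equally informative about the mean. Vallejos and Osorio (2014) defined it for a Gaussian random field through Fisher information. Large datasets are often analysed by block likelihood, which partitions the sites and ignores the dependence between the parts. Acosta et al. (2021) introduced the corresponding quantity $\mathrm{ESS}_B$, based on Godambe information. The ratio $\mathrm{ESS}_B/\mathrm{ESS}$ is the efficiency of the partition.

Our starting point is Mukerjee (2021), who showed that the choice of partition matters. He compared row-wise (RW) blocks of adjacent grid points with column-wise (CW) blocks, which are interleaved subgrids. Since the strength of correlation is unknown, he examined the smallest efficiency over the correlation parameter. His formulae for the AR(1) model and computations for other models strongly favour CW blocking. He left open how the idea of spreading out the blocks would work for irregularly spaced data.

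Other studies of composite likelihood also examine particular schemes. Caragea and Smith (2007) computed asymptotic efficiencies for contiguous blocks. Chua et al. (2024) found closed forms for the one-dimensional exponential model under three asymptotic frameworks, and Alegría (2024) compared block sizes numerically. For conditional likelihoods, Stein et al. (2004) showed the benefit of mixing near and distant sites. Such results leave room for a more elaborate partition, perhaps with clusters on many scales, that works well at every range. We know of no earlier bound that excludes this.

The present paper considers all partitions and all ranges together. For every Matérn model we prove the following.

(i) For random sites, every partition into two or more blocks loses a fixed fraction of ESS at some range. At any one given range, explicit blocks of bounded size are almost fully efficient (Theorem 3).

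(ii) On a grid, CW blocking with many sites per block along each axis is almost fully efficient, uniformly in the range and in the number of blocks (Theorem 4).

(iii) On a grid, any blocking with this property asymptotically separates a proportion $j/(2d)$ of the neighbouring pairs, for some integer $j\ge1$. Under weak correlation it loses the same proportion of the information on the range (Theorem 5).

Section 2 contains the preliminaries. Section 3 treats the AR(1) model, where the obstruction appears with explicit constants. Section 4 proves the integrality theorem, which is applied to irregular sites in Section 5 and to grids in Section 6. Section 7 has some concluding remarks, and the longer proofs are in the appendix.

**2. Preliminaries**

Consider a Gaussian random field on $\mathbb R^d$ with mean $\mu$, variance $\sigma^2$ and correlation $K((x-y)/\phi)$, where $\phi>0$ is the range and

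$$K(x)=\frac1{\Gamma(\nu)}\int_0^\infty t^{\nu-1}e^{-t-|x|^2/(4t)}\,dt \tag{1}$$

is the Matérn function of smoothness $\nu>0$. Its Fourier transform $\hat K(\xi)$ is proportional to $(1+|\xi|^2)^{-\alpha}$, where $\alpha=\nu+d/2$. The function $K$ is smooth away from the origin, and it and its derivatives are $O(e^{-|x|/2})$ at infinity. When working at one range, we divide all coordinates by $\phi$ and so take $\phi=1$.

Let $H$ be the Hilbert space with reproducing kernel $K$, and write $K_x=K(\cdot-x)$. For a finite set $A$, let $P_A$ be the orthogonal projection on the span of $\{K_x:x\in A\}$. Thus $P_Ag$ is the unique member of this span that agrees with $g$ on $A$. With $R_A$ the correlation matrix on $A$, put

$$w^A=R_A^{-1}1,\qquad f_A=\sum_{x\in A}w^A_xK_x,\qquad E(A)=1^TR_A^{-1}1.$$

Then $f_A=1$ on $A$, and

$$\langle f_A,g\rangle=\sum_{x\in A}w_x^Ag(x),\qquad E(A)=\|f_A\|^2=\min\{\|g\|^2: g=1\text{ on }A\}. \tag{2}$$

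In particular, $E(A)$ increases with $A$ and is at least 1 for nonempty $A$.

Let $S$ be the set of $n$ sites. A *blocking* is any partition of $S$ into $m\ge2$ nonempty blocks $B_1,\dots,B_m$. Write $F=\sum_uf_{B_u}$, and $w^B_x=w^{B_u}_x$ for $x\in B_u$. The definitions of Vallejos and Osorio (2014) and Acosta et al. (2021) read

$$\mathrm{ESS}=E(S),\qquad \mathrm{ESS}_B=\Big\{\sum_uE(B_u)\Big\}^2\Big/\|F\|^2.$$

Let $\mathrm{Eff}=\mathrm{ESS}_B/\mathrm{ESS}$, and let $\mathrm{minEff}$ be its infimum over $\phi>0$. We call

$$M=\sum_uE(B_u)\big/E(S)$$

the *multiplicity* of the blocking. It is continuous in $\phi$. Since $\langle F,f_S\rangle=ME(S)$,

$$1-\mathrm{Eff}=\min_t\frac{\|tF-f_S\|^2}{E(S)},\qquad \|F-Mf_S\|^2=M^2E(S)\Big(\frac1{\mathrm{Eff}}-1\Big). \tag{3}$$

This expresses the familiar fact that a composite score is fully efficient exactly when it is proportional to the full score; see Xu et al. (2016).

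Throughout, $C$ denotes constants depending only on $\nu$, $d$ and, for random sites, the design density. Constants $C'$ may also depend on other quantities held fixed, but never on $n$ or the blocking. Cubes are half-open and parallel to the axes. A cube is *$q$-full* for $A$ if $A$ meets each of its $q^d$ congruent subcubes.

The space $H$ is the Sobolev space of order $\alpha$. Hence $\|g\|$ is bounded by a constant times the sum of the $L^2$ norms of the derivatives of $g$ up to order $\lceil\alpha\rceil$, and multiplication by a smooth compactly supported function is bounded on $H$. In particular, if the $\psi_j$ are disjointly supported translates of finitely many such functions, then $\|\sum c_j\psi_j\|^2\le C'\sum c_j^2$. By duality,

$$\sum_j\langle g,\psi_j\rangle^2\le C'\|g\|^2. \tag{4}$$

Fix a smooth partition of unity $\chi_i=\chi(\cdot-i)$, $i\in\mathbb Z^d$, with $\chi_i$ supported in $U_i=i+(-1,1)^d$. Say that $i$ is *near* $A$ if $U_i$ meets $A$, and let $N(A)$ be the number of such $i$. Then

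$$N(A)/C\le E(A)\le CN(A). \tag{5}$$

For the upper bound, take $g=\sum_{i\text{ near }A}\chi_i$ in (2). For the lower bound, choose one site in each occupied unit lattice cube; the average of these observations has variance at most $C\sigma^2/N(A)$. We also fix a smooth function $\theta$, supported in $|x|<1$ and equal to 1 on $|x|\le1/2$.

The next two lemmas are proved in the appendix. Neither requires the sites to be separated.

**Lemma 1**. *There is $\beta>0$ such that the following hold for all finite sets $A,A_l$ and all $g,g_l\in H$.*

(a) *If $g$ vanishes outside $U_i$, then $\|\chi_jP_Ag\|\le Ce^{-\beta|i-j|}\|g\|$.*

(b) *If each $g_l$ vanishes outside $U_{i(l)}$, then $\|\sum_lP_{A_l}g_l\|^2\le C\sum_i\big(\sum_{l:\,i(l)=i}\|g_l\|\big)^2$.*

(c) *$|\langle f_A,g\rangle|\le C\sum_j\|\chi_jg\|$ and $\|\chi_jf_A\|\le C$. The functions $f_A$ are uniformly bounded and uniformly equicontinuous.*

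**Lemma 2**. (a) *There is an integer $D$ such that $|1-f_A|\le Ch^\nu$ on every cube of side $h$ that is $D$-full for $A$.*

(b) *If $A\subset S\subset Q$, where $Q$ is a cube of side $T$, and $0<\varepsilon<1/2$, then*

$$E(S)^{1/2}\le(1-\varepsilon)^{-d/2}\Big[E(A)^{1/2}+C\{1+(\varepsilon T)^{-\alpha}\}\|1-f_A\|_{L^2(Q)}\Big].$$

For a blocking of the grid $\{0,\dots,k-1\}^d$, let $p$ be the proportion of pairs at distance 1 that lie within a block. The *efficiency for $\phi$* is the ratio of Godambe to Fisher information on $\phi$, with $\mu$ and $\sigma^2$ known.

**Proposition 1**. *As $\phi\to0$, the efficiency for $\phi$ tends to $p$, uniformly in $k$ and the blocking.*

*Proof.* Let $R=R_S$, and obtain $R_B$ from $R$ by setting the entries between blocks to zero. With a dot for $\partial/\partial\phi$ and $G=R_B^{-1}\dot R_BR_B^{-1}$, the efficiency is

$$\{\mathrm{tr}(G\dot R_B)\}^2\big/\big[\mathrm{tr}\{(GR)^2\}\,\mathrm{tr}\{(R^{-1}\dot R)^2\}\big],$$

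or zero if $G=0$. Both $R$ and $R_B$ tend uniformly to the identity in operator norm, so this equals $\{1+o(1)\}\mathrm{tr}(\dot R_B^2)/\mathrm{tr}(\dot R^2)$. At infinity, $K$ and its radial derivative are asymptotically proportional to $|x|^{\nu-1/2}e^{-|x|}$. Hence pairs at distance greater than 1 contribute a vanishing proportion of $\mathrm{tr}(\dot R^2)$. □

**3. The AR(1) model**

Let $d=1$ and $\nu=1/2$, and let $S$ consist of $n$ consecutive integers. The correlations are then $\rho^{|x-y|}$, where $\rho=e^{-1/\phi}$. In this section we keep the integer coordinates.

**Theorem 1**. (a) *For every $n$ and every blocking,*

$$\mathrm{minEff}\le\frac89\cdot\frac{7-6p}{6-5p},\qquad\text{and hence}\qquad\min(\mathrm{minEff},\,p)\le\frac{14}{15}.$$

(b) *If $m=2$, then $\mathrm{minEff}\ge8/9$.*

*Proof.* For $x\in A$, let $g_-$ and $g_+$ be the distances to the adjacent points of $A$, taken as infinite when there is no such point. Summing a row of the tridiagonal matrix $R_A^{-1}$ gives

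$$w^A_x=(1+\rho^{g_-})^{-1}+(1+\rho^{g_+})^{-1}-1>0. \tag{6}$$

Put $v_x=w^B_x-w^S_x$. By (6), $v_x$ lies between 0 and $\rho/(1+\rho)$ times the number of neighbours of $x$ in other blocks. Also, $\sum v_x=(M-1)E(S)$ and $E(S)\ge(n-1)(1-\rho)/(1+\rho)$. Therefore

$$M-1\le2(1-p)\rho/(1-\rho). \tag{7}$$

Next, by (2),

$$\|F\|^2-(2M-1)E(S)=\|F-f_S\|^2=\sum_xv_x\{F(x)-1\}. \tag{8}$$

Since the weights are positive, $f_A(x)\ge\rho f_A(x\pm1)\ge0$. Thus $F(x)\ge1+\rho$ whenever $v_x>0$, and (8) gives

$$\mathrm{Eff}\le M^2/\{2M-1+\rho(M-1)\}.$$

By (6), $M\to1$ as $\rho\to0$ and $M\to m$ as $\rho\to1$. So $M=4/3$ at some $\rho$. At that point, $\mathrm{Eff}\le16/(15+3\rho)$, while $\rho\ge1/(7-6p)$ by (7). This proves the first bound in (a). The bound decreases in $p$ and equals $14/15$ at $p=14/15$, which proves the second.

For (b), note that $f_A\le1$, because $f_A$ is convex between consecutive points of $A$ and decays beyond the extreme points. Hence $F\le2$, and (8) gives $\mathrm{Eff}\ge M^2/(3M-2)\ge8/9$. □

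**Remark 1**. Splitting the sites into two intervals gives $p\to1$ as $n\to\infty$, so the constant $8/9$ in (a) is sharp. For RW blocking with 5000 blocks of size 100, the bound is 0.897, and Mukerjee (2021) reported a smallest efficiency of 0.896. Thus every blocking that keeps as many neighbours together suffers essentially this loss at some range. □

**4. An integrality theorem**

The proof of Theorem 1 rests on the fact that $M$ must pass through a fractional value. It also uses positive weights and the Markov property, both of which can fail for other Matérn models. The following lemma, proved in the appendix, replaces them. It supplies a linear functional that records whether a block is present in a ball, regardless of what the block looks like elsewhere.

**Lemma 3**. *Given $r,\delta>0$, there are $h>0$ and a smooth function $\psi$, supported in the ball $|x|<r$, such that*

$$|\langle f_A,\psi\rangle-1|\le\delta$$

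*for every finite $A$ that comes within distance $h$ of each point of the ball.*

If $A$ misses the ball, then $\langle f_A,\psi\rangle=0$ by (2). Now take $\phi=1$, and call the cubes $a(j+[0,1)^d)$, $j\in\mathbb Z^d$, *cells*.

**Theorem 2**. *Given positive $a,\gamma,M_0$ and $\varepsilon$, there are an integer $q$ and a number $\eta>0$ with the following property. Suppose that at least $\gamma E(S)$ cells are $q$-full for $S$. Then any blocking of $S$ with $M\le M_0$ and $\mathrm{Eff}\ge1-\eta$ has $M$ within $\varepsilon$ of a positive integer.*

*Proof.* By (5), the number of pairs consisting of a cell and a block that meets it is at most $C'\sum_uE(B_u)\le C'M_0E(S)$. So there is an integer $J$, independent of $q$, such that at least $\gamma E(S)/2$ of the $q$-full cells meet at most $J$ blocks. Call these cells good.

Let $\delta=\varepsilon/\{2(J+M_0)\}$ and $a_1=a$. For $l=1,\dots,J$ in turn, obtain $\psi_l$ and $h_l$ from Lemma 3 with $r=a_l/2$. Then choose an integer $q_l$ so that a cube of side $a_{l+1}=a_l/q_l$ has diameter at most $h_l$. Put $q=q_1\cdots q_J$.

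Start from a good cell $Q$ and proceed as follows. At a cube of side $a_l$, stop if it is $q_l$-full for every block that meets it. Otherwise, move to a subcube of side $a_{l+1}$ that one of these blocks misses. Each move reduces the number of blocks present, and this number stays positive because $Q$ is $q$-full for $S$. Hence we stop at some $l\le J$.

Let $m_Q\in\{1,\dots,J\}$ be the number of blocks meeting the final cube, and let $\psi_Q$ be the translate of $\psi_l$ to its centre. By Lemma 3,

$$|\langle F,\psi_Q\rangle-m_Q|\le J\delta,\qquad|\langle f_S,\psi_Q\rangle-1|\le\delta.$$

Consequently,

$$|M-m_Q|\le|\langle F-Mf_S,\psi_Q\rangle|+\varepsilon/2. \tag{9}$$

The $\psi_Q$ have disjoint supports. By (3) and (4), for $\eta\le1/2$,

$$\sum_{Q\text{ good}}\langle F-Mf_S,\psi_Q\rangle^2\le2C'M_0^2E(S)\eta,$$

where $C'$ depends only on $\psi_1,\dots,\psi_J$. Some term is therefore at most $4C'M_0^2\eta/\gamma$. For small $\eta$, the result follows from (9). □

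We apply this to sequences of $n$-point designs $S_n$ satisfying the following condition.

(F) The $S_n$ lie in a fixed bounded set. For each $\zeta>0$ there is $\Lambda$ such that, for all large $n$, if $[0,1)^d$ is divided into $\lfloor n^{1/d}/\Lambda\rfloor^d$ congruent boxes, then at most a proportion $\zeta$ of them is empty.

The next result shows that a uniformly efficient blocking must be interleaved already on the scale of the spacing between sites.

**Proposition 2**. *Under (F), there are $c\in(0,1/5]$, $\eta>0$ and $\Lambda_0$ such that, for all large $n$, every blocking of $S_n$ with $\mathrm{minEff}\ge1-\eta$ has $M>1+c$ at the range $\phi_0=\Lambda_0n^{-1/d}$.*

*Proof.* We first find a fixed range at which $M\ge1+c$. Let $e(T)$ be the supremum of $E(A)$ over finite subsets of a cube of side $T$, at range 1. By (5), $e_0=\inf_Te(T)$ lies in $[1,\infty)$. Choose $\phi_1\ge1$ so large that $E(S_n/\phi_1)\le e_0+1/4$ for all $n$. We claim that, for large $n$, every blocking satisfies

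$$\sum_uE(B_u/\phi_1)\ge e_0+1/2. \tag{10}$$

Otherwise there is a sequence of counterexamples, all with $m<e_0+1/2$. Along a subsequence, $m$ is constant and each block converges in the Hausdorff metric. By (F), the finitely many closed limits cover the unit cube. So one of them, say that of $B_1$, contains a cube. Every finite subset of this cube is a limit of subsets of $B_1$ of the same size. As $E$ is monotone and is continuous in the positions of distinct sites, $\liminf E(B_1/\phi_1)\ge e_0$. Since $B_2$ contributes at least 1, this is a contradiction. By (10), $M\ge1+c$ at $\phi_1$, where $c=1/(4e_0+1)$.

For $\phi\le\phi_1$, we now apply Theorem 2 to $S_n/\phi$, with $a=1/\phi_1$, $M_0=2$ and $\varepsilon=c/2$. In the original coordinates, the cells have side $\phi/\phi_1$. There are $\lfloor\phi_1/\phi\rfloor^d$ of them inside the unit cube, with total volume at least $2^{-d}$. By (5), half their number is at least $\gamma E(S_n/\phi)$, for some fixed $\gamma>0$. Let $q$ and $\eta$ be the resulting constants.

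Use (F) with $\zeta=(4q)^{-d}/2$, and put $\Lambda_0=8q\phi_1\Lambda$. For large $n$ and $\phi\ge\phi_0$, each of the $q^d$ subcubes of a cell is at least four boxes wide. An empty subcube thus has at least $2^{-d}$ of its volume in empty boxes. So the cells in the unit cube that are not $q$-full have total volume at most $(2q)^d\zeta=2^{-d}/2$. The hypothesis of Theorem 2 on the sites therefore holds throughout $[\phi_0,\phi_1]$.

If $M\le1+c$ at $\phi_0$, then $M=1+c$ somewhere in this interval. Theorem 2 then gives $\mathrm{Eff}<1-\eta$ at that range. □

**5. Irregularly spaced sites**

Let $S_n$ consist of the first $n$ terms of a sequence of independent points. Their common density on the unit cube is bounded away from zero and infinity. Efficiencies are computed conditionally on the sites, and the blocking may depend on the sites in any way.

**Theorem 3**. (a) *There is $\eta>0$, depending only on $\nu$, $d$ and the density, such that almost surely, for all large $n$, every blocking of $S_n$ has*

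$$\mathrm{minEff}\le1-\eta.$$

(b) *For every $\varepsilon>0$ there is $b$ with the following property. For each $n>b$ and each $\phi>0$, with probability at least $1-\varepsilon$, some blocking with at most $b$ sites per block has $\mathrm{Eff}\ge1-\varepsilon$ at that $\phi$.*

*Proof of* (a). We use the inequality of McDiarmid (1989). If changing one of $n$ independent arguments changes a function by at most $C$, then it deviates from its mean by $tn$ or more with probability at most $2\exp(-2t^2n/C^2)$. By the Borel–Cantelli lemma, such deviations are almost surely $o(n)$.

A box in (F) is empty with probability at most $\exp(-\Lambda^d/C)$, and moving one site changes the number of empty boxes by at most 1. Hence (F) holds almost surely, with nonrandom $\Lambda$. Take the constants of Proposition 2 and work at the range $\phi_0$, in rescaled coordinates. It suffices to bound Eff away from 1 when $M>1+c$.

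Call a site isolated if no other site lies within distance $r\ge2$ of it. If $x$ is isolated and $x\in A\subset S$, then by (2),

$$1=\langle f_A,K_x\rangle=w_x^A+\big\langle f_A,\{1-\theta((\cdot-x)/r)\}K_x\big\rangle.$$

By Lemma 1(c) and the decay of $K$, we can fix $r$ so that the last term is at most $c/8$ in absolute value, for all such $A$ and $x$. This applies both to $S$ and to the block containing $x$. Since $M>1+c$ and $c\le1/5$,

$$\langle Mf_S-F,\theta(\cdot-x)\rangle=Mw^S_x-w^B_x\ge M(1-c/8)-(1+c/8)\ge Mc/2. \tag{11}$$

A given site is isolated with probability at least $\{1-C(r\Lambda_0)^d/n\}^{n-1}$, which has a positive limit. A ball of radius $r$ contains at most $3^d$ isolated sites, so moving one site changes their number by a bounded amount. Hence, for some nonrandom $\gamma>0$, almost surely there are eventually at least $\gamma n$ isolated sites. Square (11), sum over these sites, and use (3), (4) and $E(S)\le Cn$. This gives

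$$\gamma c^2/4\le C(1/\mathrm{Eff}-1),$$

as required. □

Part (b) is proved in the appendix by means of the following blocking. Let $\Lambda$, $L$ and $b$ be large constants, and put $T=1/\phi$ and $V=\max(1,T^d)$.

1. Deal the sites, by their indices, into $J=\max\{1,\lfloor n/(\Lambda V)\rfloor\}$ groups whose sizes differ by at most 1.
2. Divide the unit cube into $\lceil T/L\rceil^d$ congruent tiles. Take the nonempty intersections of a group with a tile as blocks.
3. Break any block having more than $b$ sites into singletons.

**Remark 2**. These blocks are compact when the range is short and spread over the whole region when it is long. Part (a) shows that some dependence on the range is unavoidable. Its proof covers any bounded density of bounded support that is bounded away from zero on some open set, so the shape of the region is immaterial. □

**6. Sites on a grid**

*6.1. Uniform efficiency of column-wise blocking*

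Consider a partition of $\mathbb Z^d$ into two or more classes. Call it *homogeneous* if, for each distance, the number of points at that distance from $x$ in the class of $x$ does not depend on $x$. Say that it has *mesh* $\ell$ if every class meets every cube of side $\ell$.

**Theorem 4**. *Let $k\ge\ell$. A homogeneous partition of mesh $\ell$, restricted to $\{0,\dots,k-1\}^d$, is a blocking with*

$$\mathrm{minEff}\ge1-C(\ell/k)^{\nu/(\alpha+1)}.$$

The proof is in the appendix. CW blocking arises from the residue classes modulo $(m_1,\dots,m_d)$, which form a homogeneous partition of mesh $\max_jm_j$. If $k=m_jb_j$ for each $j$, then $k/\ell=\min_jb_j$. So a block size that depends on neither $n$ nor $\phi$ secures any prescribed efficiency below 1.

*6.2. The cost in information on the range*

**Theorem 5**. *Consider blockings of $\{0,\dots,k-1\}^d$ with $k\to\infty$ and $\mathrm{minEff}\to1$. Then every limit point of $p$ belongs to*

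$$\Big\{0,\ \frac1{2d},\ \frac2{2d},\ \dots,\ \frac{2d-1}{2d}\Big\}.$$

*Each of these values occurs.*

*Proof.* Let $\kappa$ be the correlation between neighbours, and let $\deg_A(x)$ be the number of neighbours of $x$ in $A$. As $\phi\to0$, the correlations between $x$ and all more distant grid points sum to $o(\kappa)$. The Neumann series for $R_A^{-1}$ therefore gives

$$w^A_x=1-\kappa\deg_A(x)+o(\kappa),$$

uniformly in $A$ and $x\in A$. Fix $\phi<1/2$ so small that the remainder is at most $\kappa/10$ in absolute value and all weights lie in $[2/3,4/3]$. Then $M\le2$. By (3) and (4), applied to translates of $\theta$,

$$\sum_x(w^B_x-Mw^S_x)^2=o(n). \tag{12}$$

Write $\deg(x)$ for the number of neighbours of $x$ in its own block, and put $t=\{1-M(1-2d\kappa)\}/\kappa$. At an interior site, $w^B_x-Mw^S_x$ is within $3\kappa/10$ of $\kappa\{t-\deg(x)\}$. By (12), all but $o(n)$ sites satisfy $|t-\deg(x)|<1/2$, and so have the same degree. Thus every limit point of $p$ is a multiple of $1/(2d)$.

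To exclude the value 1, note that the grids, divided by $k$, satisfy (F). By Proposition 2, $M>1+c$ for large $k$ when the range is $\Lambda_0$ grid spacings. At this fixed range, $E(S)\ge n/C'$ by (5). All weights are bounded by $C'$, by Lemma 1(c) applied to a bump function around one site. In the notation of Proposition 1,

$$(M-1)E(S)=1^T(R_B^{-1}-R^{-1})1=(w^B)^T(R-R_B)w^S.$$

For each $z\in\mathbb Z^d$, fix a monotone lattice path from 0 to $z$. If $x$ and $x+z$ lie in different blocks, the translate of this path contains a separated pair of neighbours. There are at most $dn(1-p)$ such pairs, and hence at most $|z|_1dn(1-p)$ such $x$. It follows that

$$c<M-1\le C'(1-p)\sum_z|z|_1K(z/\Lambda_0).$$

So $p$ is bounded away from 1.

Finally, consider three partitions of $\mathbb Z$: by $x$ modulo $m'$, by $\lfloor x/2\rfloor$ modulo $m'$, where $m'\ge2$ is fixed, and the trivial partition. They have degrees 0, 1 and 2. Each is preserved by a transitive group of isometries, so any Cartesian product of $d$ of them, not all trivial, is homogeneous. These products realize all degrees $0,\dots,2d-1$, and Theorem 4 applies to them. □

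**Remark 3**. By Proposition 1 and Theorem 5, there is $\eta>0$ such that every blocking of a large grid has efficiency below $1-\eta$, at some range, for $\mu$ or for $\phi$. CW blocking with all $m_j\ge2$ has $p=0$. Interleaving cubes of side 2 in place of single sites raises $p$ asymptotically to $1/2$, and Theorem 4 still applies. On a line, this is the largest value possible. □

**7. Concluding Remarks**

For every Matérn model, spreading out the blocks is fully justified for the mean on a grid. For random sites, neither this strategy nor any other fixed partition is almost fully efficient at all ranges, and the blocks have to be adapted to the range.

Several questions remain. Apart from Theorem 1, our arguments give no useful numerical value for the unavoidable loss, and its exact size for uniform random sites would be of interest. The exponent in Theorem 4 is not claimed to be sharp. Theorem 3(b) treats the range as given, and the effect of using a pilot estimate needs study. It would also be worthwhile to know how far these results extend to models with a nugget effect or regressors, and to weighted block likelihoods.

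**Appendix**

Below, $\omega_r(x)=r^{-d}\omega(x/r)$, where $\omega$ is a fixed smooth probability density supported in the unit ball. For a finite signed measure $c$, we use $\|K*c\|^2=(2\pi)^{-d}\int\hat K|\hat c|^2$.

*Proof of Lemma* 1. We use the exponential conjugation of Combes and Thomas (1973). For related decay estimates at quasi-uniform sites, see Hangelbroek et al. (2010).

For $z\in\mathbb R^d$ with $|z|\le\beta$, put $K^z(x)=e^{z\cdot x}K(x)$. By analytic continuation, $\widehat{K^z}/\hat K=(1+u)^{-\alpha}$, where

$$|u|\le(|z|^2+2|z||\xi|)/(1+|\xi|^2)\le\beta^2+\beta.$$

Choose $\beta$ so small that $|\widehat{K^z}-\hat K|\le\hat K/2$. For finitely supported real measures $c$ and $c'$, this gives $\|K^z*c\|\le\frac32\|K*c\|$ and

$$\Big|\sum_{x,y}c_xK^z(x-y)c'_y-\langle K*c,K*c'\rangle\Big|\le\tfrac12\|K*c\|\,\|K*c'\|. \tag{A.1}$$

Let $g$ vanish outside $U_i$. Write $P_Ag=K*c$ and $c^z_x=e^{z\cdot x}c_x$. On $A$ we have $K^z*c^z=e^{z\cdot x}g$. So by (A.1),

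$$\tfrac12\|K*c^z\|^2\le\sum_xc^z_xe^{z\cdot x}g(x)\le\|K*c^z\|\,\|e^{z\cdot x}g\|.$$

Hence $\|K*c^z\|\le Ce^{z\cdot i}\|g\|$. Since $\chi_jP_Ag=\chi_je^{-z\cdot x}(K^z*c^z)$, its norm is at most $Ce^{z\cdot(i-j)}\|g\|$. Taking $z$ of length $\beta$ in the direction of $j-i$ proves (a).

If $g'$ vanishes outside $U_j$ and $P_{A'}g'=K*c'$, then

$$\langle P_Ag,P_{A'}g'\rangle=\sum_{x,y} c^z_xK^{-z}(x-y)(c')^{-z}_y.$$

With the same $z$, (A.1) yields

$$|\langle P_Ag,P_{A'}g'\rangle|\le Ce^{-\beta|i-j|}\|g\|\,\|g'\|. \tag{A.2}$$

Part (b) follows, because the matrix $(e^{-\beta|i-j|})$ has bounded row sums.

Finally, $f_A=\sum_iP_A\chi_i$ and $\langle f_A,g\rangle=\sum_j\langle f_A,P_A(\chi_jg)\rangle$. So (A.2) and (a) give the two inequalities in (c). On any unit ball, $f_A$ therefore agrees with some $g$ having $\|g\|\le C$. The last assertion follows from $|g(x)|\le\|g\|$ and $|g(x)-g(y)|^2\le2\{1-K(x-y)\}\|g\|^2$. □

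*Proof of Lemma* 2. (a) This is a sampling inequality of the kind in Narcowich et al. (2005), and we prove the version needed. By Lemma 1(c), we may assume that $h\le1$ and that $f_A$ agrees on the cube with some $g$ having $\|g\|\le C$.

Split $g$ into its parts with frequencies above and below $1/h$. By the Cauchy–Schwarz inequality, the first part is bounded by $Ch^\nu$, and the derivatives of order $r=\lfloor\nu\rfloor+1$ of the second are bounded by $Ch^{\nu-r}$. By Taylor's theorem, $1-f_A$ is within $Ch^\nu$, on the cube, of a polynomial $\pi$ of degree less than $r$.

Equivalence of norms on such polynomials gives $\sup|\nabla\pi|\le(C/h)\sup|\pi|$ on the cube. So for large $D$, $\sup|\pi|$ is at most twice the maximum of $|\pi|$ over the points of $A$ in the cube. That maximum is at most $Ch^\nu$, because $f_A=1$ on $A$.

(b) Centre $Q$ at the origin. Let $c$ place mass $w^S_x$ at $(1-\varepsilon)x$ for each $x\in S$, and put $v=c*\omega_{\varepsilon T/2}$. Then $v$ is supported in $Q$ and has integral $E(S)$. Since $\hat K$ is radially decreasing, a change of variables gives

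$$\|K*v\|\le\|K*c\|\le(1-\varepsilon)^{-d/2}E(S)^{1/2}.$$

The rapid decay of $\hat\omega$ gives $\|v\|_{L^2}\le C\{1+(\varepsilon T)^{-\alpha}\}\|K*c\|$. Now apply the Cauchy–Schwarz inequality to both terms of

$$E(S)=\langle K*v,f_A\rangle+\int_Qv(1-f_A).\qquad\square$$

*Proof of Lemma* 3. We construct a smooth $v$, supported in the ball and with integral 1, such that $K*v$ is very small outside the ball. For noninteger $\alpha$, this reflects the anti-locality of $(1-\Delta)^\alpha$ (Segal and Goodman, 1965; compare Dipierro et al., 2017), but we give a direct construction.

The function $t^{-d/2}e^{-|x|^2/(4t)}$ solves the heat equation. Integrating by parts in (1) therefore gives, for $x\ne0$,

$$(1-\Delta)^jK(x)=\frac{(\alpha-1)\cdots(\alpha-j)}{\Gamma(\nu)}\int_0^\infty t^{\nu-1-j}e^{-t-|x|^2/(4t)}\,dt. \tag{A.3}$$

If $\alpha$ is an integer, let $\Pi(y)=y^\alpha$. Then $\Pi(1-\Delta)K$ vanishes away from the origin. Otherwise, put $\tau=r^2/64$ and, for a large integer $l$, let

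$$\Pi(y)=\sum_{j=0}^l\binom lj\frac{(\tau y)^j}{j!\,(1-\alpha)\cdots(j-\alpha)}.$$

At $y=1$, the terms with $j\ge\lceil\alpha\rceil$ have a common sign. The first of them has order $l^{\lceil\alpha\rceil}$ and dominates all earlier terms. Hence $|\Pi(1)|\to\infty$ as $l\to\infty$. By (A.3),

$$\Pi(1-\Delta)K(x)=\frac1{\Gamma(\nu)}\int_0^\infty L_l(\tau/t)\,t^{\nu-1}e^{-t-|x|^2/(4t)}\,dt,$$

where $L_l(y)=\sum_j\binom lj(-y)^j/j!$ is the Laguerre polynomial. It satisfies $|L_l(y)|\le e^{y/2}$ for $y\ge0$ (Szegő, 1975, (7.21.3)). For $|x|\ge r/4$, we thus have $|L_l(\tau/t)|\le e^{|x|^2/(8t)}$. Differentiation under the integral shows that, in this region, $\Pi(1-\Delta)K$ and its derivatives up to order $\lceil\alpha\rceil$ are bounded by $C'e^{-|x|/4}$. Here $C'$ depends on $r$ but not on $l$.

In either case, put

$$v=\Pi(1-\Delta)\omega_{r/4}/\Pi(1),\qquad\psi=\theta(\cdot/r)(K*v),\qquad g=K*v-\psi.$$

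Then $\int v=1$, and $g$ vanishes on $|x|\le r/2$. Outside that ball, $K*v$ involves $\Pi(1-\Delta)K$ only at points of norm at least $r/4$. So $g=0$ in the integer case, and $\sum_j\|\chi_jg\|\le C'/|\Pi(1)|$ otherwise. By Lemma 1(c), we can fix $l$ so that $|\langle f_A,g\rangle|\le\delta/2$ for every $A$.

By equicontinuity, we can then choose $h$ so that $|\int(f_A-1)v|\le\delta/2$ for every $A$ as in the lemma. Since $\langle f_A,\psi\rangle=\int f_Av-\langle f_A,g\rangle$, the result follows. □

*Proof of Theorem* 3(b). After rescaling, the sites lie in a cube $Q$ of side $T$. Let $\Lambda,L\ge2$ and $n_*=\min(n,V)$. Each group is an independent sample of size at most $3\Lambda n_*$. If $J\ge2$, its size is at least $\Lambda V/2$, and $n_*=V$.

Fix a group $A$, and let $A_t$ be its intersection with tile $t$. Put $G=\sum_tf_{A_t}$, and let $F_A$ be the sum of $f_{B_u}$ over the final blocks within $A$. We bound the three terms of

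$$F_A-f_S=(f_A-f_S)+(G-f_A)+(F_A-G).$$

(i) The first term vanishes if $J=1$. Otherwise, take $\delta\in(0,1/2)$, $\tau=\delta^{(\alpha+1)/\nu}$ and $h=\tau\min(1,T)$. Divide $Q$ into congruent cubes of side between $h/2$ and $h$. Each fails to be $D$-full for $A$ with probability at most $D^d\exp(-\tau^d\Lambda/C)$.

Choose $\Lambda$ large, depending on $\delta$. With probability at least $1-\delta$, the proportion of failing cubes is then at most $\tau^{2\nu}$, and no cube fails if $T\le1$. On this event, Lemmas 1(c) and 2(a) give $\|1-f_A\|_{L^2(Q)}\le CT^{d/2}h^\nu$. Lemma 2(b) then gives

$$E(S)^{1/2}\le(1+C\delta)E(A)^{1/2}+C\delta V^{1/2}.$$

Always $E(S)\le CV$. Hence $\|f_A-f_S\|^2=E(S)-E(A)$ has expectation at most $C\delta n_*$.

(ii) The second term vanishes if there is one tile. Otherwise, let $d_i$ be the distance from $i$ to the hyperplanes that separate the tiles. We have $G-f_A=\sum_{i\text{ near }A}P_Ag_i$, for any $g_i$ agreeing on $A$ with $\chi_i(G-1)$.

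If $U_i$ meets a hyperplane, take $g_i=\chi_i(G-1)$. If not, it meets just one tile $t$, and we take $g_i=\chi_i(G-f_{A_t})$. Now $f_{A_t}=\sum_jP_{A_t}\chi_j$, and each $U_j$ meets at most $3^d$ tiles. So Lemma 1(a) gives $\|g_i\|\le Ce^{-\beta d_i/2}$ in both cases. By Lemma 1(b),

$$\|G-f_A\|^2\le C\sum_{i\text{ near }A}e^{-\beta d_i}.$$

Each $i$ is near $A$ with probability at most $Cn_*/V$, and $\sum_{i\text{ near }Q}e^{-\beta d_i}\le CV/L$. The expectation is therefore at most $Cn_*/L$.

(iii) The third term is the sum of $\sum_{x\in A_t}f_{\{x\}}-f_{A_t}$ over the tiles with $|A_t|>b$. By Lemma 1(b), its squared norm is at most

$$C'\sum_{t:\,|A_t|>b}|A_t|^2\le(C'/b)\sum_t|A_t|^3.$$

Each $|A_t|$ is binomial with mean at most $C\Lambda L^d$, so its third moment is at most $C'$ times its mean. The expectation is therefore at most $C'n_*/b$, where $C'$ depends on $\Lambda$ and $L$ but not on $\phi$.

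Choose $\delta$, $\Lambda$, $L$ and $b$ in this order, and average over the groups. By convexity, the expectation of $\|F/J-f_S\|^2/n_*$ can be made arbitrarily small, uniformly in $n$ and $\phi$.

Finally, divide $Q$ into $\lceil T\rceil^d$ congruent cubes. The number occupied has mean at least $n_*/C$. Its variance is at most its mean, because the occupancy indicators are negatively correlated. By Chebyshev's inequality, (5) and $E(S)\ge1$, there is $c_\varepsilon>0$ such that $E(S)\ge c_\varepsilon n_*$ with probability at least $1-\varepsilon/2$. The result now follows from Markov's inequality and the first identity in (3). □

*Proof of Theorem* 4. Put $\varepsilon=(\ell/k)^{\nu/(\alpha+1)}$. We may assume that $\varepsilon<1/2$ and $k\ge D\ell$. After rescaling, $S=Z\cap Q$, where $Z=\mathbb Z^d/\phi$, $Q=[0,T)^d$ and $T=k/\phi$.

(a) Suppose that $T\le1/\varepsilon$. Every cube of side $D\ell/\phi$ in $Q$ is $D$-full for each block. By Lemma 2(a),

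$$\|1-f_{B_u}\|_{L^2(Q)}\le CT^{d/2}(T\ell/k)^\nu=C\varepsilon(\varepsilon T)^\alpha.$$

Lemma 2(b) and $E(B_u)\ge1$ now give $E(S)\le(1+C\varepsilon)E(B_u)$ for every $u$. Also,

$$\|F\|\le\sum_uE(B_u)^{1/2}\le\sum_uE(B_u)\big/\min_uE(B_u)^{1/2}.$$

So $\mathrm{ESS}_B\ge\min_uE(B_u)$, and $\mathrm{Eff}\ge1-C\varepsilon$.

(b) Suppose that $T>1/\varepsilon$. In the spirit of Grenander (1954), we compare both estimators with the sample mean. By homogeneity, the sum $s$ of $K(x-y)$ over all $y$ in the class of $x$ does not depend on $x$. Let $B(y)$ be the block belonging to the class of $y\in Z$. Interpolating the constant $s$ on each block and adding gives

$$sF=\sum_{y\in S}K_y+Y,\qquad Y=\sum_{i\text{ near }S}\ \sum_{y\in Z\setminus S}P_{B(y)}(\chi_iK_y).$$

Similarly, with $s_0=\sum_{y\in Z}K(y)$, we have $s_0f_S=\sum_{y\in S}K_y+Y_0$, where $Y_0$ is defined with $S$ in place of $B(y)$.

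Now $\|\chi_iK_y\|\le Ce^{-|i-y|/2}$, and $\sum_{y\in Z}e^{-|i-y|/4}\le C\max(1,\phi^d)\le Cs_0$. Let $d_i$ be the distance from $i$ to $Z\setminus S$. By Lemma 1(b),

$$\|Y\|^2+\|Y_0\|^2\le Cs_0^2\sum_{i\text{ near }S}e^{-d_i/2}.$$

If $\phi\ge1$, the last sum is at most $CT^{d-1}$, while $N(S)\ge T^d/C$. If $\phi<1$, it is at most $Ck^{d-1}\sum_{j\ge1}e^{-j/(2\phi)}\le Ck^d/T$, while $N(S)\ge k^d/C$. By (5), it is at most $CE(S)/T$ in both cases. Hence, by (3),

$$1-\mathrm{Eff}\le\frac{\|Y-Y_0\|^2}{s_0^2E(S)}\le\frac CT\le C\varepsilon.\qquad\square$$

**References**

Acosta, J., Alegría, A., Osorio, F. and Vallejos, R. (2021). Assessing the effective sample size for large spatial datasets: a block likelihood approach. *Comput. Statist. Data Anal.* 162, 107282.

Alegría, A. (2024). Assessing the impact of block size on block likelihood estimation: a comparative study. arXiv:2401.11265.

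Caragea, P. C. and Smith, R. L. (2007). Asymptotic properties of computationally efficient alternative estimators for a class of multivariate normal models. *J. Multivariate Anal.* 98, 1417–1440.

Chua, N. J. Y., Hui, F. K. C. and Welsh, A. H. (2024). On the efficiency of composite likelihood estimation for Gaussian spatial processes. *Statist. Sinica* 34, 547–565.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 251–270.

Dipierro, S., Savin, O. and Valdinoci, E. (2017). All functions are locally $s$-harmonic up to a small error. *J. Eur. Math. Soc.* 19, 957–966.

Grenander, U. (1954). On the estimation of regression coefficients in the case of an autocorrelated disturbance. *Ann. Math. Statist.* 25, 252–272.

Hangelbroek, T., Narcowich, F. J. and Ward, J. D. (2010). Kernel approximation on manifolds I: bounding the Lebesgue constant. *SIAM J. Math. Anal.* 42, 1732–1760.

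McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989*, 148–188. Cambridge University Press.

Mukerjee, R. (2021). Improving upon the effective sample size based on Godambe information for block likelihood inference. arXiv:2112.09840.

Narcowich, F. J., Ward, J. D. and Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74, 743–763.

Segal, I. E. and Goodman, R. W. (1965). Anti-locality of certain Lorentz-invariant operators. *J. Math. Mech.* 14, 629–638.

Stein, M. L., Chi, Z. and Welty, L. J. (2004). Approximating likelihoods for large spatial data sets. *J. R. Stat. Soc. B* 66, 275–296.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Vallejos, R. and Osorio, F. (2014). Effective sample size of spatial process models. *Spatial Statistics* 9, 66–92.

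Xu, X., Reid, N. and Xu, L. (2016). Note on information bias and efficiency of composite likelihood. arXiv:1612.06967.
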